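\documentclass[letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sad}{\mathrm{Saddle}(F)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ttl}[1]{\textsl{(#1):}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}

\title{Convergence of projected saddle-point dynamics without an invariance principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cherukuri, Mallada, Low, and Cort\'es proved that the projected saddle-point dynamics of a convex-concave function converges globally once the function is strongly convex, or strongly concave, at a single saddle point. We give a short proof from first principles. It applies one inequality for the distance to a test point twice. The first test point is a saddle point, and this makes one variable converge. The second is obtained by moving that variable arbitrarily, and this shows that every cluster point is a saddle point. The proof needs no invariance principle and no continuous dependence on initial data, and it covers continuously differentiable functions. We also give a short proof of the same authors' Lyapunov theorem, in which a right derivative replaces the analysis of switching times.
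\end{abstract}

\section{Introduction}

Saddle-point dynamics is a standard continuous-time method for constrained optimization and zero-sum games. Inequality constraints introduce a projection, which makes the vector field discontinuous, and much of the effort in convergence proofs goes into handling this discontinuity. The main convergence theorem of Cherukuri, Mallada, Low, and Cort\'es~\cite[Theorems IV.2 and IV.3]{CMLC} says that strong convexity or concavity at one saddle point forces every trajectory to converge. Under global strong convexity, they also exhibit a strict Lyapunov function~\cite[Theorem V.1]{CMLC}. Our purpose is to prove both results, at full strength, by simpler means.

\subsubsection*{Literature review}

The dynamics originates in~\cite{Kose,AHU}. Venets~\cite{Venets} and Fl{\aa}m and Ben-Israel~\cite{FB} studied convergence when a saddle inequality is strict. Goebel~\cite{Goebel} used maximal monotone mappings to treat nonsmooth functions that are strictly convex or strictly concave in one variable. (Our account of these three works follows~\cite{HOBD,Nied}.) The proofs in~\cite{CMLC,CMC} apply an invariance principle for discontinuous systems~\cite{BC}. The concise later treatments of Hauswirth et al.~\cite{HOBD} and of You, Liu, and Mallada~\cite{YLM} also rest on invariance principles, while Holding and Lestas~\cite{HL} show that the flow acts by isometries on its limit set. For linear equality constraints, where there is no projection, Niederl\"ander~\cite{Nied} and Saoud~\cite{Saoud} avoid invariance principles through additional energy estimates.

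Several tools below are standard. The distance inequality of Lemma~\ref{le:dist} is well known; see, e.g.,~\cite[Eq.~(2)]{Nied} for the unprojected case. Proposition~\ref{pr:test} is a one-sided form of Barb\u{a}lat's argument~\cite{Barbalat}. Passing from one cluster point to convergence is the usual Fej\'er--Opial step~\cite{Opial}, and the set of points to which the distance from a sequence converges is studied in its own right in~\cite{AB}.

\subsubsection*{Statement of contributions}

Our first contribution is a choice of test points that we have not seen used for this problem. If the distance from $(x(t),\lambda(t))$ to a saddle point $(x_*,\lambda_*)$ converges and $x(t)\to x_*$, then the distance to $(\xi,\lambda_*)$ converges for \emph{every} $\xi$. The distance inequality at these points yields the saddle property of a cluster point directly. This removes the invariance principle, the well-posedness theory behind it, and the study of the dynamics on the limit set. Our second contribution is a proof of the Lyapunov theorem that works at one time instant at a time, so that the pattern of switches plays no role. It applies beyond Lagrangians. We do not revisit the results of~\cite{CMLC} on input-to-state stability and triggered implementation.

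\section{Preliminaries}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{w}_S$ for the distance from $w$ to a set $S$, and $D^+$ for the right derivative in time. A \emph{cluster point} of a curve $w(\cdot)$ is a limit of $w(t_k)$ along some sequence $t_k\to\infty$. Set
\[
\Lambda=\R^p_{\ge0}\times\R^m,\qquad K=\R^n\times\Lambda .
\]
Points of $K$ are written $w=(x,\lambda)$, with $\lambda=(y,z)$.

\subsection{Saddle points}

A function $F:K\to\R$ is \emph{convex-concave} if it is convex in $x$ and concave in $\lambda$. A point $(\bar x,\bar\lambda)\in K$ is a \emph{saddle point} if $\bar x$ minimizes $F(\cdot,\bar\lambda)$ and $\bar\lambda$ maximizes $F(\bar x,\cdot)$ on $\Lambda$. Equivalently,
\begin{equation}\label{eq:saddle}
F(\bar x,\eta)\le F(\xi,\bar\lambda)\quad\text{for all }(\xi,\eta)\in K .
\end{equation}
For continuous convex-concave $F$, this description shows that the set $\Sad$ of saddle points is closed and convex.

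\section{Problem statement}

Throughout, $F:K\to\R$ is continuously differentiable and convex-concave, and $\Sad\neq\emptyset$. Let $G=(-\nabla_xF,\nabla_\lambda F)$. Call a coordinate $i$ \emph{blocked} at $w$ if it is a $y$-coordinate with $w_i=0$ and $G_i(w)<0$. The projected saddle-point dynamics of~\cite{CMLC} is
\begin{equation}\label{eq:dyn}
\dot w=X(w),\quad
X_i(w)=\begin{cases}0,& i\text{ blocked at }w,\\ G_i(w),&\text{otherwise.}\end{cases}
\end{equation}
A \emph{trajectory} is a locally absolutely continuous curve $w:[0,\infty)\to K$ that satisfies~\eqref{eq:dyn} almost everywhere. Exactly one starts at each point of $K$. This is known, and Lemma~\ref{le:exist} includes a proof for completeness. Our arguments concern one given trajectory and do not use that lemma.

The goal is to show that $\Sad$ is globally asymptotically stable and that each trajectory converges to a point. Section~\ref{sec:conv} does this under a condition at one saddle point. Section~\ref{sec:lyap} treats the Lyapunov function.

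\section{A unique optimizer at one saddle point implies global convergence}\label{sec:conv}

We begin with the inequality that drives the proof.

\begin{lemma}\ttl{Distance to a test point}\label{le:dist}
For all $w=(x,\lambda)$ and $v=(\xi,\eta)$ in $K$,
\begin{equation}\label{eq:dist}
(w-v)^\top X(w)\le F(\xi,\lambda)-F(x,\eta).
\end{equation}
Consequently, along any trajectory the distance to each saddle point is nonincreasing, and the trajectory is bounded and Lipschitz.
\end{lemma}
\begin{IEEEproof}
If $i$ is blocked, then $(w_i-v_i)G_i(w)\ge0$. Hence
\begin{align*}
(w-v)^\top X(w)&\le(\xi-x)^\top\nabla_xF(w)+(\lambda-\eta)^\top\nabla_\lambda F(w)\\
&\le F(\xi,\lambda)-F(w)+F(w)-F(x,\eta),
\end{align*}
by convexity and concavity. Along a trajectory, the left side of~\eqref{eq:dist} equals $\frac{d}{dt}\frac12\norm{w(t)-v}^2$ almost everywhere. The right side is nonpositive when $v$ is a saddle point. So the trajectory is bounded, and therefore so is its speed $\norm{X(w)}\le\norm{G(w)}$.
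\end{IEEEproof}

In the next statement, $v$ need not be a saddle point and the distance to it need not be monotone.

\begin{proposition}\ttl{Test for cluster points}\label{pr:test}
Let $w(\cdot)$ be a trajectory and let $v=(\xi,\eta)\in K$. If $\norm{w(t)-v}$ converges as $t\to\infty$, then every cluster point $\bar w=(\bar x,\bar\lambda)$ satisfies $F(\bar x,\eta)\le F(\xi,\bar\lambda)$.
\end{proposition}
\begin{IEEEproof}
Otherwise, there are $\epsilon,r>0$ such that the right side of~\eqref{eq:dist} is at most $-\epsilon$ within distance $2r$ of $\bar w$. Let $L>0$ be a Lipschitz constant of the trajectory. There are arbitrarily large $t$ with $\norm{w(t)-\bar w}\le r$. For each of them, the trajectory stays within $2r$ of $\bar w$ during $[t,t+r/L]$, so $\frac12\norm{w-v}^2$ falls by at least $\epsilon r/L$ over this interval. This contradicts its convergence.
\end{IEEEproof}

Two applications of this test give the main result.

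\begin{theorem}\ttl{Global convergence to a saddle point}\label{th:main}
Suppose that some saddle point $w_*=(x_*,\lambda_*)$ has one of the following properties:
\begin{enumerate}
\item $x_*$ is the only minimizer of $F(\cdot,\lambda_*)$;
\item $\lambda_*$ is the only maximizer of $F(x_*,\cdot)$ on $\Lambda$.
\end{enumerate}
Then every saddle point is stable, $\Sad$ is globally asymptotically stable, and every trajectory converges to a point of $\Sad$.
\end{theorem}
\begin{IEEEproof}
Stability of each saddle point, and of the set, follows from Lemma~\ref{le:dist}. Assume (i), and let $\bar w=(\bar x,\bar\lambda)$ be any cluster point of a trajectory. Since $\norm{w(t)-w_*}$ converges, Proposition~\ref{pr:test} gives
\[
F(\bar x,\lambda_*)\le F(x_*,\bar\lambda)\le F(x_*,\lambda_*).
\]
Thus $\bar x=x_*$. The trajectory is bounded and $\bar w$ was arbitrary, so $x(t)\to x_*$. It follows that, for every $\xi\in\R^n$,
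\begin{multline*}
\norm{w(t)-(\xi,\lambda_*)}^2=\norm{w(t)-w_*}^2\\
-\norm{x(t)-x_*}^2+\norm{x(t)-\xi}^2
\end{multline*}
converges. Proposition~\ref{pr:test} with $v=(\xi,\lambda_*)$ now gives the second inequality in
\[
F(x_*,\eta)\le F(x_*,\lambda_*)\le F(\xi,\bar\lambda),\qquad(\xi,\eta)\in K .
\]
By~\eqref{eq:saddle}, $\bar w=(x_*,\bar\lambda)$ is a saddle point. Hence $\norm{w(t)-\bar w}$ is nonincreasing. It tends to zero along a sequence, so $w(t)\to\bar w$.

Case (ii) is symmetric. The test point $w_*$ gives $F(x_*,\bar\lambda)\ge F(\bar x,\lambda_*)\ge F(w_*)$, so $\lambda(t)\to\lambda_*$. The test points $(x_*,\eta)$, $\eta\in\Lambda$, then give $F(\bar x,\eta)\le F(w_*)\le F(\xi,\lambda_*)$ for all $(\xi,\eta)\in K$, and we conclude as before.
\end{IEEEproof}

It remains to check that the hypotheses of~\cite{CMLC} imply ours.

\begin{corollary}\ttl{Theorems IV.2 and IV.3 of~\cite{CMLC}}\label{co:source}
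Let $F$ be twice continuously differentiable on a neighborhood $U\subset K$ of a saddle point $w_*$, and let $H$ be one of the two matrix functions $\nabla_{xx}F$ and $-\nabla_{\lambda\lambda}F$. The conclusions of Theorem~\ref{th:main} hold if $H(w_*)\succ0$ or, more generally, if
\[
\int_0^1H\bigl(w_*+s(w-w_*)\bigr)\,ds\succ0
\]
for all $w\in U\setminus\{w_*\}$ sufficiently close to $w_*$.
\end{corollary}
\begin{IEEEproof}
Take $H=\nabla_{xx}F$. If $x_*+d$, with $d\ne0$, also minimized $F(\cdot,\lambda_*)$, this convex function would be constant on the segment from $x_*$ to $x_*+d$. Then $d^\top H(x_*+sd,\lambda_*)d=0$ for all small $s\ge0$, contrary to the hypothesis. So (i) holds. For $H=-\nabla_{\lambda\lambda}F$, the same argument on a segment in $\Lambda$ gives (ii).
\end{IEEEproof}

\begin{example}\ttl{The two test points at work}
{\rm Let $F(x,z)=x^4+xz$ on $\R^2$, whose saddle point is the origin. Testing at the origin gives $\bar x^4\le0$ and says nothing about $\bar z$. Testing at $(\xi,0)$ gives $0\le\xi^4+\xi\bar z$ for all $\xi$, which forces $\bar z=0$. \hfill$\bullet$}
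\end{example}

\begin{remark}\ttl{Comparison with earlier proofs}
{\rm After a distance estimate, the proofs in~\cite{CMLC,YLM} need uniqueness and continuous dependence for the discontinuous system, invariance of omega-limit sets, an invariance principle, and an analysis of the trajectories inside the limit set. These steps are explicit in~\cite[Lemmas 2, 5, 6 and Proposition 9]{YLM}. Here Proposition~\ref{pr:test} and the second test point replace all four. No solution other than the given one is considered, and neither $F$ nor $G$ is differentiated along it. The projection enters only through Lemma~\ref{le:dist}, which is why the projected case (ii) costs no more than case (i). We claim no novelty for conditions (i) and (ii), which are of the kind used in~\cite{Venets,FB,Goebel}. \hfill$\bullet$}
\end{remark}

\section{Lyapunov function without switching analysis}\label{sec:lyap}

In this section $F$ is twice continuously differentiable. Consider
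\[
V(w)=\tfrac12\norm{X(w)}^2+\tfrac12\norm{w}_{\Sad}^2 .
\]
This is the function $V_2$ of~\cite{CMLC}, whose active constraints are our blocked coordinates. Although $V$ is discontinuous, it has a right derivative along a trajectory at every time.

\begin{lemma}\ttl{Right derivative of the speed}\label{le:speed}
Along a trajectory, at every $t\ge0$, we have $D^+w=X(w)$ and
\begin{equation}\label{eq:speed}
D^+\tfrac12\norm{X(w)}^2\le-\nabla_xF(w)^\top\nabla_{xx}F(w)\nabla_xF(w).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $t$ and a coordinate $i$. Put $q(s)=G_i(w(s))$ and $r(s)=X_i(w(s))$, so that $q$ is continuous and $r(s)\in\{q(s),0\}$. One of the following holds.
\begin{itemize}
\item[(a)] $i$ is not a $y$-coordinate, or $w_i(t)>0$, or $q(t)>0$. Then $r=q$ near $t$.
\item[(b)] $i$ is blocked at $w(t)$. On some $[t,t+\delta)$ we have $q<0$, hence $\dot w_i\le0$ almost everywhere. So $w_i=0$ and $r=0$ there.
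\item[(c)] $q(t)=0$. Then $r(t)=0$, and $|r|\le|q|$.
\end{itemize}
In each case $r$ is right-continuous at $t$. Since $w$ is an integral of $X(w)$, we get $D^+w=X(w)$, and so $D^+q$ exists by the chain rule. Moreover, $D^+\frac12r^2=r\,D^+q$ at $t$. This is clear in (a) and (b), and in (c) it follows from $r(t+h)^2\le q(t+h)^2=O(h^2)$. Summing over $i$, with $DG$ the Jacobian of $G$ and $X=(X_x,X_\lambda)$,
\begin{align*}
D^+\tfrac12\norm{X}^2&=X^\top(DG)X\\
&=-X_x^\top\nabla_{xx}F\,X_x+X_\lambda^\top\nabla_{\lambda\lambda}F\,X_\lambda ,
\end{align*}
because the mixed terms cancel. Finally, $X_x=-\nabla_xF$ and $\nabla_{\lambda\lambda}F\preceq0$.
\end{IEEEproof}

The hypothesis of the next theorem holds for the Lagrangians $F=f(x)+y^\top g(x)+z^\top(Ax-b)$ of~\cite[Theorem V.1]{CMLC}, where $f$ is strongly convex, $g$ is convex, and both are twice continuously differentiable. Indeed, $\nabla_{xx}F\succeq\nabla^2f\succ0$ on $K$.

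\begin{theorem}\ttl{Strict Lyapunov function}\label{th:lyap}
Suppose that $\nabla_{xx}F\succ0$ on $K$. Then $V\ge0$, with equality exactly on $\Sad$. Along any trajectory, $\varphi(t)=V(w(t))$ has the following properties.
\begin{enumerate}
\item It is differentiable almost everywhere. If $w(t)\notin\Sad$, then $\dot\varphi(t)<0$ whenever this derivative exists, and $\limsup_k\dot\varphi(t_k)<0$ for every sequence $t_k\to t$ of points of differentiability.
\item It is right-continuous and nonincreasing. In particular, $\varphi(t)\le\lim_{s\uparrow t}\varphi(s)$ for all $t>0$.
\end{enumerate}
Moreover, $\Sad$ is globally asymptotically stable and every trajectory converges to a point.
\end{theorem}
\begin{IEEEproof}
The first-order optimality conditions give $X=0$ on $\Sad$, which proves the first claim. Let $(x_P,\lambda_P)$ be the point of $\Sad$ nearest to $w$. As $\Sad$ is closed and convex, this point depends continuously on $w$, and $\frac12\norm{w}^2_{\Sad}$ is differentiable with gradient $w-(x_P,\lambda_P)$~\cite[Theorem 2.26]{RW}. Lemma~\ref{le:speed} and~\eqref{eq:dist} therefore show that, at every $t$,
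\begin{equation}\label{eq:decay}
D^+\varphi(t)\le-W(w(t)),
\end{equation}
where
\[
W(w)=\nabla_xF^\top\nabla_{xx}F\,\nabla_xF+\bigl(F(x,\lambda_P)-F(x_P,\lambda)\bigr)
\]
is continuous. Both summands are nonnegative. If both vanish, then $\nabla_xF(w)=0$, so $x$ minimizes $F(\cdot,\lambda)$, and
\[
F(x,\lambda_P)=F(x_P,\lambda_P)=F(x_P,\lambda).
\]
The first equality gives $x=x_P$ by strict convexity, and the second then says that $\lambda$ maximizes $F(x,\cdot)$. Thus $W>0$ outside $\Sad$.

The set where $X_i\ne0$ is open in $K$, and $X_i=G_i$ on it. So $X_i^2$ is lower semicontinuous, and hence so is $\varphi$. By~\eqref{eq:decay} and Lemma~\ref{le:dini}, $\varphi$ is nonincreasing. It is right-continuous because it has right derivatives, which proves (ii). A monotone function is differentiable almost everywhere, and the rest of (i) follows from~\eqref{eq:decay} and the continuity of $W$. The last claim follows from Theorem~\ref{th:main}(i).
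\end{IEEEproof}

\begin{remark}\ttl{Relation to earlier work}
{\rm The two summands of $V$ were used separately in~\cite{FP,CMC}, and the idea of adding them is from~\cite{CMLC}. The proof there partitions $K$ by active sets and distinguishes several ways in which switching times can be spaced or accumulate. Right differentiability of trajectories and monotonicity of their speed are classical for maximal monotone flows~\cite[Th\'eor\`eme 3.1]{Brezis}. On the orthant, the three cases of Lemma~\ref{le:speed} give what is needed, including the strict decrease, without that theory. \hfill$\bullet$}
\end{remark}

\section{Conclusions}

The convergence theorem of~\cite{CMLC} follows from the first-order convexity inequality, tested first at a saddle point and then at points that differ from it in one variable. The Lyapunov theorem follows from the same inequality, a right derivative, and lower semicontinuity. Neither proof requires an invariance principle or any information about when the projection switches.

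\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

Both facts below are classical. The first is used only in Theorem~\ref{th:lyap}.

\begin{lemma}\ttl{Monotonicity from right derivatives}\label{le:dini}
If $\varphi:[0,\infty)\to\R$ is lower semicontinuous and $D^+\varphi\le0$ everywhere, then $\varphi$ is nonincreasing.
\end{lemma}
\begin{IEEEproof}
Fix $s<t$ and $\epsilon>0$. The set of $\tau\in[s,t]$ with $\varphi(\tau)\le\varphi(s)+\epsilon(\tau-s)$ is closed and contains $s$. Its largest element cannot be less than $t$, since $D^+\varphi<\epsilon$ there. Now let $\epsilon\to0$.
\end{IEEEproof}

The second goes back to Henry~\cite{Henry}. We use Skorokhod's reflection map, whose application to projected dynamics appears in~\cite{DN}.

\begin{lemma}\ttl{Existence and uniqueness}\label{le:exist}
Exactly one trajectory starts at each $w_0\in K$.
\end{lemma}
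\begin{IEEEproof}
Adding~\eqref{eq:dist} for $(w,v)$ and for $(v,w)$ gives $(w-v)^\top(X(w)-X(v))\le0$, and hence uniqueness.

For existence, let $B$ be the intersection of $K$ with a closed ball that is centered at a saddle point and contains $w_0$. Let $M\ge1$ bound all $|G_i|$ on the points of $K$ within $\ell^\infty$-distance $2$ of $B$, and put $T=1/M$. The curves $u:[0,T]\to\R^{n+p+m}$ with $u(0)=w_0$ and $M$-Lipschitz coordinates form a convex set $\mathcal C$, compact in the uniform norm. For $u\in\mathcal C$, set $Ru=u+\ell$, where
\[
\ell_i(t)=\max_{s\le t}\max\{0,-u_i(s)\}
\]
for $y$-coordinates and $\ell_i=0$ otherwise. Each $\ell_i$ is nondecreasing and $M$-Lipschitz, with $\ell_i(0)=0$. So $Ru$ stays in $K$, within $\ell^\infty$-distance $2$ of $w_0$. The map $u\mapsto w_0+\int_0^{\,\cdot}G(Ru(s))\,ds$ thus sends $\mathcal C$ continuously into itself, and it has a fixed point $u$ by Schauder's theorem.

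The curve $w=Ru$ satisfies $\dot w=G(w)+\dot\ell$ almost everywhere. Consider such a time in $(0,T)$ and a $y$-coordinate $i$. If $w_i>0$, then $\ell_i$ is constant just after this time, so $\dot w_i=G_i(w)=X_i(w)$. If $w_i=0$, then $w_i$ is at a minimum, so $\dot w_i=0$. In that case $G_i(w)=-\dot\ell_i\le0$, and $X_i(w)=0$ too. Hence $w$ solves~\eqref{eq:dyn} on $[0,T]$. By~\eqref{eq:dist}, $w(T)\in B$, so the construction can be repeated indefinitely with the same $T$.
\end{IEEEproof}

\end{document}
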